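# Exponentially small corruption defeats every symmetric memoryless learning rule in potential games

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear learning reaches an $\epsilon$-efficient Nash equilibrium of a potential game, but its general guarantees under corrupted utilities require the corruption to be exponentially small in the number of players $N$. This paper shows that changing the choice rule cannot remove this requirement. We consider asynchronous play in which all players use the same time-independent rule. The rule sees only a player's current action and utility vector, and it ignores action labels when there are more than two actions. It is otherwise arbitrary.

For every such rule, all large $N$ and every $\Delta\le 1/125$, we construct a potential game with suboptimality gap at least $\Delta$ and a corruption of size at most $\Delta N^{19}2^{-N}$ under which a stationary distribution puts at most half of its mass on the potential maximizers. With two actions, log-linear learning tolerates corruption $\Delta2^{-N}/8$, so it is optimally robust in this class up to a polynomial factor. We then relax the model in two directions. One bit of information about the other players' actions raises the tolerance to $\Theta(\Delta/N)$. With two actions and no such information, player-specific revision speeds give long-run tolerance $\Omega(\Delta\,1.71^{-N})$.

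## 1 Introduction

Many multi-agent systems are designed as potential games [2], so that the joint actions maximizing a global objective are Nash equilibria. Log-linear learning [3] selects these efficient equilibria with very little information. A revising player needs the utilities of her own actions and nothing else.

In applications, utilities come from sensors or models and are slightly wrong. Maddux, Ouhamma, Catic and Kamgarpour [1] prove finite-time guarantees for log-linear learning and extend them to utilities corrupted by at most $\xi$. With $N$ players, $A$ actions and suboptimality gap $\Delta$, their bound is informative only when $\xi\le (A^N/\epsilon)^{-\Omega(1/\Delta)}$. Thus, one may ask whether a sharper analysis or a better rule could tolerate polynomially small errors.

In this paper, we show that the answer is negative for every rule that uses the same information as log-linear learning and treats players and actions symmetrically. For two actions, we determine the largest tolerable corruption up to a factor polynomial in $N$.

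### 1.1 Related work

For a fixed game, the stochastically stable states of log-linear learning survive sufficiently small perturbations [6], and independent reward noise can be averaged out [7]. For persistent errors, Candogan, Ozdaglar and Parrilo [4] show that the loss in potential is $O(\xi A^N)$ in the low-noise limit. Their argument is a multiplicative perturbation bound for stationary distributions; see also [5].

The closest negative result is due to Brown, Borowski and Marden [8]. They construct potential games in which an arbitrarily small payoff error, caused by hiding one player's action from another, makes log-linear learning select inefficient states. They note an extension to other regular perturbations of best replies, and they bound the damage in terms of the number of action profiles. Shah and Marden [9] study a different fragility, in which one player deviates from a welfare-maximizing learning rule.

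Our proof borrows two ideas. Blume [10] analyzes general two-action choice rules through their log-odds and a birth–death chain. Exponentially long induced paths in the cube come from coding theory [11, 12], and path embeddings are a standard source of hardness for local search [13].

To our knowledge, no earlier work gives an exponentially small limit on the corruption that an arbitrary symmetric memoryless rule can tolerate.

### 1.2 Contributions

Our contributions are:

- For large $N$, any $A\ge2$ and $\Delta\le1/125$, no symmetric memoryless rule tolerates corruption $\Delta N^{19}2^{-N}$, however long it runs (Theorem 1). The rule need not be reversible, monotone or continuous.
- Log-linear learning tolerates $\Delta A^{-N}/8$ within $(A^N/\epsilon)^{O(1/\Delta)}$ rounds (Proposition 1, a finite-time form of [4]). The two bounds match up to a polynomial factor when $A=2$.
- One bit about the other players' actions gives the optimal tolerance $\Theta(\Delta/N)$ (Theorem 2). For $A=2$, player-specific speeds give long-run tolerance $\Delta\,1.71^{-N}/16$ (Theorem 3). Hence Theorem 1 needs both its restriction on information and its common rule.

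On the technical side, the lower bound rests on two observations:

- A rule that succeeds on uncorrupted games must have approximately linear log-odds (Lemma 2).
- Every rule is reversible on a two-action potential whose increments take only two values. Such potentials can contain a ridge of nearly $2^N$ steps along which the corruption accumulates (Lemma 1 and Section 4).

*Notations:* We identify $x\in\{0,1\}^N$ with a subset of $\{1,\dots,N\}$. Its weight is $|x|$, and $x+i-j$ is obtained by adding $i$ and removing $j$. Hamming distance is denoted by $\operatorname{dist}$. Logarithms are natural unless a base is shown.

## 2 Problem setup

There are $N$ players with action set $\mathcal A=\{0,\dots,A-1\}$, $A\ge2$, and utilities $U_i:\mathcal A^N\to[0,1]$. The game has a potential $\Phi:\mathcal A^N\to[0,1]$, meaning that
$$U_i(a_i,a_{-i})-U_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i})$$
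for all players and actions. The maximizers of $\Phi$ are called *efficient*. The *gap* is the difference between the two largest distinct values of $\Phi$.

As in [1], a *corruption of size $\xi$* is a fixed family of functions $\hat U_i$ with $|\hat U_i-U_i|\le\xi$. In each round, a uniformly chosen player $i$ observes the vector $v=(\hat U_i(j,a_{-i}))_{j\in\mathcal A}$ and may change her action. The profile after round $t$ is $a^t$.

**Definition 1.** A *memoryless rule* gives a distribution $K(\cdot\mid j,v)$ of the next action for each current action $j$ and observed vector $v$. It is *label-free* if
$$K(\sigma j'\mid \sigma j,\,v\circ\sigma^{-1})=K(j'\mid j,v)$$
for every permutation $\sigma$ of $\mathcal A$ that fixes $0$. The players follow a *symmetric memoryless rule* if they all use the same label-free $K$ in every round.

When $A=2$, every memoryless rule is label-free. A rule may be tuned to $N,A,\Delta,\xi$ and $\epsilon$.

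**Definition 2.** A learning rule *tolerates* $\xi$ at gap $\Delta$ with accuracy $\epsilon$ if $\mathbb P(a^t\text{ is efficient})\ge1-\epsilon$ for all large $t$, for every potential game with gap at least $\Delta$, every corruption of size $\xi$ and every initial distribution.

This implies the guarantee $\mathbb E[\Phi(a^t)]\ge\max\Phi-\epsilon$ studied in [1].

## 3 Tolerance of symmetric memoryless rules

### 3.1 Algorithm and background

Log-linear learning is the rule $K(j'\mid j,v)\propto e^{\beta v_{j'}}$. Without corruption, its stationary distribution is proportional to $e^{\beta\Phi}$ [3]. It is a symmetric memoryless rule. So are the binary and fixed-share variants analyzed in [1], the Metropolis rule, and best response with uniform mistakes.

### 3.2 Lower bound for all rules

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $A\ge2$ and $0<\Delta\le1/125$, and let the players follow any symmetric memoryless rule. Then there are a potential game with gap at least $\Delta$, a corruption of size*
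$$\xi\le\Delta N^{19}2^{-N},$$
*and an initial distribution such that, for every $t\ge0$,*
$$\mathbb P(a^t\text{ is efficient})\le\tfrac12\qquad\text{and}\qquad\mathbb E[\Phi(a^t)]\le\max\Phi-\tfrac\Delta2 .$$
*If $K$ is strictly positive, both bounds hold in the limit $t\to\infty$ from every initial distribution.*

In other words, a constant loss can be caused by an exponentially small corruption, even when the gap is constant. We prove the theorem in Section 4 and have not optimized its constants.

The theorem also constrains heterogeneous populations.

**Corollary 1.** *Let $\Delta\le 1/125$. If $N'\ge N_0$ of the players share a label-free memoryless rule, then the bounds of Theorem 1 hold for every $t\ge 0$ with $\xi\le\Delta (N')^{19}2^{-N'}$, whatever the other players do.*

*Proof.* Let these players play the game of Theorem 1, and give the others constant utilities. The $N'$ players then follow a lazy version of the same chain, which has the same stationary distributions. ∎

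### 3.3 A matching guarantee for two actions

**Proposition 1.** *Let $\epsilon\in(0,1)$ and set*
$$\beta=\frac2\Delta\log\frac{2A^N}\epsilon,\qquad t_0=16N^4A^{N+2}\beta e^{6\beta}.$$
*In every potential game with gap at least $\Delta$ and corruption of size $\xi\le\Delta A^{-N}/8$, log-linear learning satisfies $\mathbb P(a^t\text{ is efficient})\ge1-\epsilon$ for all $t\ge t_0$ and every initial distribution.*

The proof is in Appendix C. Table 1 collects the bounds.

**Table 1:** Tolerated corruption, for large $N$ and $\Delta\le1/125$.

| Rules | Actions | Tolerated for any accuracy | Not tolerated with accuracy $\epsilon<1/2$ |
|---|---|---|---|
| Symmetric memoryless | $A=2$ | $\Delta2^{-N}/8$ | $\Delta N^{19}2^{-N}$ |
| Symmetric memoryless | $A\ge3$ | $\Delta A^{-N}/8$ | $\Delta N^{19}2^{-N}$ |
| Player-specific memoryless | $A=2$ | $\Delta\,1.71^{-N}/16$ | $\Delta/N$ |
| With one bit about the others | $A\ge2$ | $\Delta/(8N)$ | $\Delta/N$ |

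## 4 Proof of Theorem 1

An arbitrary rule has no explicit stationary distribution. We therefore use a potential whose increments take only two values away from its maximizer. Its high points form a long ridge with the maximizer at one end. The corruption makes each step along the ridge look slightly uphill, and these errors add up until the mass leaves the maximizer.

Two features of the rule need care. It may ignore some small changes in utility, and it may move much faster at some utility values than at others. We handle both by choosing the two increments after seeing the rule.

Throughout, $N$ is sufficiently large. The ridge is supplied by the following lemma, proved in Appendix B.

**Lemma 1.** *There are vertices $c_0,\dots,c_L\in\{0,1\}^N$ of a common weight $m\in[3,N-2]$, with $L\ge2^N/N^{18}$, and a vertex $z$ of weight $m-1$, such that:*

1. *$\operatorname{dist}(c_k,c_l)=2$ if $|k-l|=1$, and $\operatorname{dist}(c_k,c_l)\ge4$ if $|k-l|\ge2$;*
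2. *$\operatorname{dist}(z,c_0)=5$, and $\operatorname{dist}(z,c_k)\ge7$ for $k\ge1$.*

Fix the parameters
$$n=\lfloor N/4\rfloor,\qquad \ell=\Big\lfloor\frac L{20n}\Big\rfloor,\qquad \xi=\frac{7\Delta}{n\ell},\qquad \Gamma=\frac{\Delta}{2n\ell}\,\mathbb Z .$$
Then $n\ge N/5$ and $\xi\le280\Delta/L\le\Delta N^{19}2^{-N}$.

**Reduction to the cube.** Write an edge of $\{0,1\}^N$ as $e=\{e^0,e^1\}$, where $e^1$ has the larger weight. An *instance* consists of a function $\phi:\{0,1\}^N\to[0,1]\cap\Gamma$ with gap at least $\Delta$ and a *label* $\delta(e)\in\Gamma$ on each edge. We require that the increment $\nabla\phi(e)=\phi(e^1)-\phi(e^0)$ satisfies
$$|\nabla\phi(e)|\le\tfrac12,\qquad|\delta(e)-\nabla\phi(e)|\le\xi .$$
There are finitely many instances.

Each instance defines a corrupted potential game. For a profile $a$, let $x_j=\mathbf 1[a_j\ne0]$ for every $j$, and let $e$ be the edge at $x$ in direction $i$. Put
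$$\Phi(a)=\phi(x),\qquad U_i(a)=\tfrac12+x_i\nabla\phi(e),\qquad\hat U_i(a)=\tfrac12+x_i\,\delta(e).\tag{1}$$
All nonzero actions have the same observed utility and $K$ is label-free. Hence $x$ evolves as a Markov chain with
$$P(e^0,e^1)=p(\delta(e)),\qquad P(e^1,e^0)=q(\delta(e)),$$
where the functions $p,q$ depend only on the rule. It suffices to find an instance and a stationary distribution of $P$ with mass at most $1/2$ on the maximizers of $\phi$. If $K$ is strictly positive, $P$ is irreducible and aperiodic, which gives the last claim of the theorem.

We may assume that $p,q>0$. Otherwise, apply the positive case to $(1-\gamma)p+\gamma/(2N)$ and $(1-\gamma)q+\gamma/(2N)$. Let $\gamma\to0$ along a sequence on which the bad instance is constant and its stationary distribution converges. The limit is stationary for $P$.

Say that $(p,q)$ *succeeds* if, on every instance, its stationary distribution has mass greater than $1/2$ on the maximizers. Complementing all coordinates maps instances to instances. Therefore, if $(p,q)$ succeeds, so does the *mirrored* pair $(q(-\,\cdot),p(-\,\cdot))$. Write $g=\log(p/q)$.

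**Lemma 2 (Calibration).** *If $(p,q)$ succeeds, there is $\Lambda\ge N/4$ such that*
$$\Big|\sum_jg(w_j)-\frac\Lambda\Delta\sum_jw_j\Big|\le3\Lambda$$
*for every sequence $w$ of at most $2n$ points of $\Gamma\cap[-51\Delta,51\Delta]$ with $|\sum_jw_j|\le51\Delta$.*

We prove this lemma in Section 4.1.

*Proof (Theorem 1).* Suppose that $(p,q)$ succeeds. We construct an instance on which it does not.

**Choosing the increments.** Let $I_+=\{50\Delta+j\xi:0\le j\le\ell\}$ and $I_-=-I_+$. Both sets have width $7\Delta/n$. For $s\in I_+$ and $s'\in I_-$, apply Lemma 2 to $(s)$, to $(s')$, and to $n$ repetitions of $(s,s')$. This gives
$$g(s)\ge47\Lambda,\qquad g(s')\le-47\Lambda,\qquad\Big|g(s)+g(s')-\frac\Lambda\Delta(s+s')\Big|\le\frac{3\Lambda}n.\tag{2}$$
Fix one of $s,s'$ and vary the other. For each sign $\tau$, any two values of $g$ on $I_\tau$ differ by at most $13\Lambda/n$. Also, $|g|$ grows by at least $\Lambda/n$ from one end of $I_\tau$ to the other. Thus $I_\tau$ contains two consecutive points $\underline s_\tau,\overline s_\tau$ with
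$$|g(\overline s_\tau)|-|g(\underline s_\tau)|\ge\omega:=\frac\Lambda{n\ell},\qquad\text{and}\qquad L\omega\ge20\Lambda.\tag{3}$$

Let $u(s)$ and $d(s)$ be the probabilities of the uphill and downhill moves across an edge labeled $s$. That is, $(u,d)=(p,q)$ for $s>0$ and $(u,d)=(q,p)$ for $s<0$. On $I_\pm$ we have $u/d=e^{|g|}$.

Let $s_\tau$ be whichever of $\underline s_\tau,\overline s_\tau$ has the smaller value of $d$, and put $d_\tau=d(s_\tau)$. Mirroring exchanges the two signs, so we may assume that $d_+\ge d_-$. Define $\eta,\kappa,\alpha,b$ by
$$s_\pm=\kappa\pm\eta,\qquad g(s_\pm)=b\pm\alpha .$$
By (2),
$$50\Delta\le\eta\le51\Delta,\qquad|\kappa|\le\frac{7\Delta}{2n},\qquad\alpha\ge47\Lambda,\qquad|b|\le\frac{5\Lambda}n.\tag{4}$$
In particular, $N|\kappa|\le18\Delta$ and $N|b|\le25\Lambda$.

**The instance.** Let $C=\{c_0,\dots,c_L\}$. Let $V_+$ be the set of vertices of weight $m$ within distance $3$ of $z$, and let $V_-$ be the set of neighbors of $z$ of weight $m-2$. The vertices of $C\cup V_+\cup V_-$ are called *peaks*. Every neighbor of $z$ is a peak. Define the height
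$$H(x)=\begin{cases}1,&x\text{ is a peak},\\0,&|x|\not\equiv m\pmod 2,\\-1,&\text{otherwise,}\end{cases}$$
and the potential
$$\phi(x)=\eta H(x)+\kappa|x|\quad(x\ne z),\qquad\phi(z)=\eta+\kappa|z|+2\Delta .$$
By (4), $z$ is the unique maximizer, the gap is at least $\Delta$, and the range is at most $122\Delta\le1$. We shift $\phi$ to have minimum zero.

Edges at $z$ have increment $\kappa\pm2\Delta$. Across every other edge, $H$ changes by $\pm1$, so the increment is $s_+$ or $s_-$. We call the sign its *type*.

For $0\le k<L$, the two common neighbors of $c_k$ and $c_{k+1}$ are
$$y_k^+=c_k\cap c_{k+1},\qquad y_k^-=c_k\cup c_{k+1}.$$
By Lemma 1, $y_k^\tau$ is adjacent to no other peak. Its edges to $c_k$ and $c_{k+1}$ have type $\tau$. We give them the labels
$$\delta(\{c_k,y_k^\tau\})=\underline s_\tau,\qquad\delta(\{y_k^\tau,c_{k+1}\})=\overline s_\tau,$$
and call them *ridge edges*. All other edges are labeled by their true increment. This defines an instance. Let $\mu$ be its stationary distribution.

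**A nearly reversible chain.** Put
$$\pi(x)=e^{\alpha H(x)+b|x|}\quad(x\ne z),\qquad\pi(z)=e^{\alpha+b|z|},\qquad\pi_*=e^{\alpha+bm}.$$
Since $g(s_\pm)=b\pm\alpha$, detailed balance with respect to $\pi$ holds on every edge except the ridge edges and the edges at $z$.

Define rates $\tilde P$ by changing only the moves out of $z$, so that $\pi(z)\tilde P(z,x)=\pi(x)P(x,z)$. Lemma 2 and (4) give $|g(\kappa\pm2\Delta)|+|b|\le6\Lambda$. Hence each rate changes by a factor of at most $e^{6\Lambda}$.

Let $\tilde\mu$ be the stationary distribution for $\tilde P$. A spanning tree directed toward $z$ has no arc out of $z$, and a tree directed toward any other vertex has exactly one. The tree theorem (Appendix A) therefore gives
$$\frac{\mu(z)}{\mu(c)}\le e^{6\Lambda}\frac{\tilde\mu(z)}{\tilde\mu(c)}\qquad(c\in C).\tag{5}$$

Let $f=\tilde\mu/\pi$ and $M=\max f$. Every non-ridge edge now has a symmetric *conductance* $\pi(x)\tilde P(x,x')$. At a vertex that meets no ridge edge, stationarity says that $f$ is harmonic, that is, equal to the conductance-weighted average of its neighboring values.

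On a ridge edge, detailed balance fails by a factor of at most $e^{13\Lambda/n}\le e^\Lambda$, and one endpoint lies in $C$. So for $x\notin C$, the value $f(x)$ is at most a weighted average of the values at its neighbors, with the values on $C$ multiplied by $e^\Lambda$. The maximum principle yields
$$M\le e^\Lambda\max_Cf.\tag{6}$$

Call an edge *weak* if it has an endpoint of height $-1$. A weak edge of type $\tau$ has conductance at most $\pi_*e^{N|b|-\alpha}d_\tau\le\pi_*e^{-22\Lambda}d_\tau$. The cube has at most $e^N\le e^{4\Lambda}$ edges. With $\rho=e^{-18\Lambda}$, we obtain:

$$\text{total conductance of all weak edges}\le\rho\pi_*d_+,\tag{7}$$
$$\text{total conductance of weak edges of type }-\ \le\rho\pi_*d_-.\tag{8}$$

In particular, the absolute net stationary flows over all weak edges sum to at most $W=\rho\pi_*d_+M$.

**Drift along the ridge.** Fix $k<L$. Let $S_k$ consist of $V_+\cup V_-\cup\{c_0,\dots,c_k\}$ and all neighbors of these peaks. By Lemma 1, the only edges leaving $S_k$ that are not weak are the two edges $\{y_k^\pm,c_{k+1}\}$.

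Let $J_1^\tau$ be the net flow from $c_k$ to $y_k^\tau$, and let $J_2^\tau$ be the net flow from $y_k^\tau$ to $c_{k+1}$. The net flows out of $S_k$ and out of $y_k^\tau$ vanish, so
$$|J_2^++J_2^-|\le W,\qquad|J_1^\tau-J_2^\tau|\le W.\tag{9}$$
Fix $\tau$. Write $u_1,d_1$ for the values of $u,d$ at $\underline s_\tau$, and $u_2,d_2$ for their values at $\overline s_\tau$. Then
$$J_1^\tau=\tilde\mu(c_k)d_1-\tilde\mu(y_k^\tau)u_1,\qquad J_2^\tau=\tilde\mu(y_k^\tau)u_2-\tilde\mu(c_{k+1})d_2 .$$
Eliminating $\tilde\mu(y_k^\tau)$ gives
$$\frac{u_2J_1^\tau+u_1J_2^\tau}{u_1+u_2}=\tilde\mu(c_k)F_\tau-\tilde\mu(c_{k+1})B_\tau,\qquad F_\tau=\frac{d_1u_2}{u_1+u_2},\quad B_\tau=\frac{d_2u_1}{u_1+u_2}.$$
By (3), $B_\tau\le e^{-\omega}F_\tau$. Since $u_1/d_1\le u_2/d_2$, we also have
$$\frac1{F_\tau}=\frac1{d_1}+\frac{u_1}{d_1u_2}\le\frac1{d_1}+\frac1{d_2}\le\frac2{d_\tau}.$$
This last step is the reason for taking the slower label as the true increment.

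Summing over $\tau$ and using (9),
$$\tilde\mu(c_k)(F_++F_-)\le e^{-\omega}\tilde\mu(c_{k+1})(F_++F_-)+3W .$$
Divide by $\pi_*(F_++F_-)\ge\pi_*d_+/2$ to get $f(c_k)\le e^{-\omega}f(c_{k+1})+6\rho M$. Iterating, and using $6L\le e^N\le e^{4\Lambda}$, we find
$$f(c_0)\le(e^{-L\omega}+6L\rho)M\le(e^{-20\Lambda}+e^{-14\Lambda})M.\tag{10}$$

**From the ridge to the maximizer.** We have no control over the speed of the edges at $z$, so we bound $f$ on all of its neighbors. We use Lemma 3 of Appendix A twice. Below, $i,i'\notin z$ and $j,j'\in z$. Let
$$X=V_+\cup\{z+i-j:i\notin z,\ j\in z\}.$$

First, let $S$ consist of $V_+\cup V_-$ and their neighbors. It lies within distance $4$ of $z$, so $f$ is harmonic on $S$. Every edge leaving $S$ is weak or ends at $c_0$.

A non-ridge edge between a peak of weight $m$ and a vertex of weight $m-1$ other than $z$ has conductance $\pi_*d_+$. Every vertex of $X$ is joined to $c_0$ through $S$ by at most eight such edges:

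- Each vertex of $V_+$ is adjacent to a vertex of the form $z+i-j$.
- Any two vertices of this form are joined in at most four steps. For $i\neq i'$, use the path $z+i-j,\ z+i+i'-j,\ z+i'-j,\ z+i',\ z+i'-j'$. For $i=i'$, pass through $z+i$.
- The vertex $c_0$ arises from $z$ by adding three elements and removing two. Alternating additions and removals reaches it in three steps from a suitable $z+i-j$.

Lemma 3 and (7) give $\max_Xf\le f(c_0)+8\rho M$.

Second, let $S=\{x:|x|\le m-3\}\cup V_-\cup\{z\}$. Again $f$ is harmonic on $S$. Every edge leaving $S$ either ends in $X$ or is a weak edge of type $-$. Each vertex $z-j\in V_-$ is joined to $z+i-j\in X$ by an edge of conductance $e^{-2b}\pi_*d_-$. Lemma 3 and (8) give
$$\max_{V_-}f\le\max_Xf+e^{2|b|}\rho M .$$
Finally, $f(z)$ is an average of values on $X\cup V_-$. With (10) and $2|b|\le\Lambda$, this yields
$$f(z)\le f(c_0)+(8+e^\Lambda)\rho M\le e^{-13\Lambda}M.\tag{11}$$

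**Combination:** Let $c$ maximize $f$ over $C$. We have $\pi(z)/\pi(c)=e^{-b}\le e^\Lambda$. Combining (5), (6) and (11),
$$\frac{\mu(z)}{\mu(c)}\le e^{6\Lambda}\cdot e^\Lambda\cdot e^{-13\Lambda}\cdot e^\Lambda<1 .$$
Thus the unique maximizer has mass less than $1/2$, contradicting success. ∎

### 4.1 Proof of Lemma 2

For a sequence $w=(w_1,\dots,w_k)$ with $k\le N$, write $\Sigma(w)=\sum_jw_j$ and $G(w)=\sum_jg(w_j)$. All terms below lie in $\Gamma\cap[-51\Delta,51\Delta]$.

Consider the uncorrupted potential that equals $w_1+\dots+w_j$ when $x_1+\dots+x_k=j$, shifted to have minimum zero. The first $k$ coordinates evolve autonomously. By detailed balance, the stationary probability that $j$ of them equal $1$ is proportional to
$$\binom kj\exp\big(g(w_1)+\dots+g(w_j)\big).\tag{12}$$

**Signs.** We claim that, for sequences of at most $N-1$ terms,
$$0\le\Sigma(w)\le\Delta\ \Rightarrow\ G(w)>-g(\Delta),\qquad-\Delta\le\Sigma(w)\le0\ \Rightarrow\ G(w)<-g(-\Delta).\tag{13}$$
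For the first implication, reorder $w$ so that all suffix sums lie in $[0,102\Delta]$. To do this, fill the positions from the right. While terms of both signs remain, use a positive term if the current sum is at most $51\Delta$, and a negative term otherwise. After that, the sums move monotonically to $\Sigma(w)$.

Now append the term $\Delta$. The resulting potential has range at most $103\Delta\le1$ and gap at least $\Delta$, and it is maximized exactly when all participating coordinates equal $1$. Success implies that the last weight in (12) exceeds the first, so $G(w)+g(\Delta)>0$. The second implication is the first one applied to the mirrored pair and to $-w$.

**Linearity.** Taking $w$ empty in (13) shows that $g(\Delta)$ and $-g(-\Delta)$ are positive. Let $\Lambda$ be the larger of the two. Taking $n$ repetitions of $(\Delta,-\Delta)$ shows that they differ by at most $\Lambda/n$.

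Let $w$ be as in the lemma, and put $j=\lceil\Sigma(w)/\Delta\rceil$, so that $|j|\le51$. Append $|j|$ terms equal to $-\operatorname{sign}(j)\Delta$. The new sequence has at most $2n+51\le N-1$ terms, and its sum lies in $(-\Delta,0]$. The appended terms contribute $-j\Lambda$ to $G$, up to an error of $51\Lambda/n\le\Lambda$. By (13),
$$G(w)\le j\Lambda+2\Lambda\le\frac\Lambda\Delta\Sigma(w)+3\Lambda .$$
Rounding down instead gives the matching lower bound.

**Size of $\Lambda$.** Apply (12) to the sequence $(0,\dots,0,\Delta)$ of length $N$, and compare the counts $N$ and $j=\lfloor N/2\rfloor$. Success gives
$$\log\binom Nj<(N-1-j)g(0)+g(\Delta)\le2\Lambda,$$
where the second inequality uses (13) for a sequence of zeros. The left side is at least $N/2$, so $\Lambda\ge N/4$. ∎

## 5 Robustness beyond symmetric memoryless rules

In this section, we show that Theorem 1 fails if players have slightly more information, or if they may use different rules.

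### 5.1 One bit about the other players

The modified dynamics of Shah and Shin [14], used in [1] for symmetric games, let revision rates depend on the other players' actions. A dependence of this kind can also restore robustness. In *gated log-linear learning*, the selected player $i$ is told whether all players $j>i$ currently play $0$. If so, she applies the log-linear rule. Otherwise, she keeps her action.

**Theorem 2.** *With $\beta$ and $t_0$ as in Proposition 1, gated log-linear learning satisfies the conclusion of that proposition for every corruption of size $\xi\le\Delta/(8N)$. Conversely, if $N\ge2$ and $\Delta\le1/6$, no learning rule that sees only actions and corrupted utilities tolerates $\Delta/N$ with accuracy $\epsilon<1/2$.*

*Proof.* For a profile $a\ne0$, let $i$ be its last nonzero coordinate, and let $a^-$ be the profile with this coordinate reset to $0$. Define
$$\Psi(0)=\Phi(0),\qquad\Psi(a)=\Psi(a^-)+\hat U_i(a)-\hat U_i(a^-).$$
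The recursion has depth at most $N$, so $|\Psi-\Phi|\le2N\xi\le\Delta/4$. Whenever a player may revise, the differences between her observed utilities equal the differences of $\Psi$. The chain is therefore reversible with stationary distribution proportional to $e^{\beta\Psi}$, and its transition graph has diameter at most $2N$. Lemma 4 of Appendix A gives the first claim.

For the converse, apply construction (1) to
$$\phi_\pm(x)=\Delta+2\Delta\,\mathbf 1\big[|x|\in\{0,N\}\big]\pm\Delta|x|/N .$$
Both games have gap $\Delta$, and their sets of maximizers are disjoint. A corruption of size $\Delta/N$ hides the last term, so the players cannot distinguish them. ∎

### 5.2 Player-specific speeds

Let $A=2$. Suppose that player $i$ switches with probability
$$r_i\,(1+e^{\beta\delta}),\tag{14}$$
where $\delta$ is her observed gain from switching. This rule is memoryless and uses no information beyond her own utilities.

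**Theorem 3.** *For $A=2$ and every $N$, $\Delta$ and $\epsilon$, there are $\beta$ and speeds $r_1,\dots,r_N>0$ such that rule (14) tolerates $\xi=\Delta\,1.71^{-N}/16$ at gap $\Delta$ with accuracy $\epsilon$.*

The proof is in Appendix D. The speeds are widely separated, and we claim no useful bound on the convergence time. The result shows that the base $2$ in Theorem 1 depends on the players sharing a rule.

## 6 Conclusion

We showed that no symmetric memoryless rule selects the potential maximizers under all corruptions of size $\Delta N^{19}2^{-N}$, for large $N$ and $\Delta\le1/125$. The robustness guarantee of [1] can therefore be improved to $\Delta A^{-N}/8$, but no rule of this kind reaches a polynomially small tolerance. One bit about the other players' actions is enough to do so.

Our bounds have matching exponents only for two actions. For $A\ge3$, the optimal base lies between $2$ and $A$. We also leave open whether memory, time-varying rules, or fully player-specific memoryless rules can tolerate polynomially small corruption.

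## Appendix A. Background on Markov chains

**Tree theorem [15].** For irreducible rates $P$ on a finite set, the stationary probability of $x$ is proportional to $\sum_T\prod_{(y,y')\in T}P(y,y')$. The sum is over spanning trees directed toward $x$.

The next lemma is a standard electrical estimate; see [16, Chapter 2].

**Lemma 3.** *Let $S$ be a proper subset of a finite connected graph, with positive conductances on the edges that meet $S$. Let $0\le f\le M$ be harmonic on $S$. Partition the outer boundary of $S$ into $Y$ and $Z$. Suppose that $f\le f_0$ on $Z$ and that the edges from $S$ to $Y$ have total conductance at most $w$. If $x\in S$ is joined to $Z$ by a path through $S$ whose reciprocal conductances sum to $R$, then $f(x)\le f_0+RwM$.*

*Proof.* Let $h$ be harmonic on $S$, equal to $1$ on $Y$ and to $0$ on $Z$. The maximum principle gives $0\le h\le1$ and $f\le f_0+Mh$. The current induced by $h$ is an acyclic flow from $Y$ to $Z$ of total strength at most $w$. Hence no edge carries more than $w$. Summing the voltage drops along the path gives $h(x)\le Rw$. ∎

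The following lemma uses the variance contraction method of [17].

**Lemma 4.** *Let $\Phi$ have gap at least $\Delta$, and let $\beta,t_0$ be as in Proposition 1. Consider a chain on $\mathcal A^N$ with the following properties:*

1. *Its stationary ratios $\mu(a)/\mu(a')$ are within a factor $e^{\beta\Delta/2}$ of $e^{\beta(\Phi(a)-\Phi(a'))}$.*
2. *All self-loops, and all moves along some connected spanning graph of diameter at most $2N$, have probability at least $p_0=e^{-2\beta}/(NA)$.*

*Then $\mathbb P(a^t\text{ is efficient})\ge1-\epsilon$ for all $t\ge t_0$, from every initial state.*

*Proof.* The first property shows that the inefficient profiles have stationary mass at most $A^Ne^{-\beta\Delta/2}=\epsilon/2$, and that $\mu_{\min}\ge A^{-N}e^{-2\beta}$.

For any function $h$, some edge $\{a,a'\}$ of the graph satisfies $(h(a)-h(a'))^2\ge\operatorname{Var}_\mu(h)/(4N^2)$. Therefore,
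$$\operatorname{Var}_\mu(h)-\operatorname{Var}_\mu(Ph)=\sum_{x}\mu(x)\operatorname{Var}_{P(x,\cdot)}(h)\ge\frac{\mu_{\min}p_0^2}{4N^2}\operatorname{Var}_\mu(h).$$
Take $h$ to be the indicator of the efficient profiles. Iterating gives
$$|P^th(a)-\mathbb E_\mu h|\le\mu_{\min}^{-1/2}\exp\Big(-\frac{te^{-6\beta}}{8N^4A^{N+2}}\Big).$$
For $t\ge t_0$, this is at most $A^{N/2}e^{-\beta}\le\epsilon/2$. ∎

## Appendix B. Proof of Lemma 1

Let $r=\lceil4\log_2N\rceil$ and $N_1=N-4r-9$. Let $\mathcal G$ be the graph of vectors in $\{0,1\}^{N_1}$ of weight $\lfloor N_1/2\rfloor$, two being adjacent when their Hamming distance is $2$. This graph has a Hamiltonian path $v_0,\dots,v_s$ [18].

Its degree is at most $N^2/4$. A greedy coloring therefore gives a map $\chi$ into $\{0,1\}^r$ that takes different values on distinct vertices at graph distance at most $2$.

We construct an induced path in the Cartesian product of $\mathcal G$ and the cube $\{0,1\}^{2r+2}$. A state is $(v,R_0,R_1,\theta)$. Here $R_0,R_1\in\{0,1\}^r$ are registers, and the phase $\theta\in\mathbb Z_4$ runs around the four-cycle $\{0,1\}^2$.

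For $k=1,\dots,s-1$ and $j=k\bmod2$, *segment $k$* keeps $v=v_k$ and $R_j=\chi(v_k)$ fixed. It starts with $R_{1-j}=\chi(v_{k-1})$ and $\theta=2j$, and then:

1. increases $\theta$ by one;
2. changes $R_{1-j}$ to $\chi(v_{k+1})$ along a shortest path;
3. increases $\theta$ by one.

The step $v_k\to v_{k+1}$ joins the end of segment $k$ to the start of segment $k+1$.

No bit changes twice within a segment, so a segment has no chord. Suppose that states in distinct segments $k$ and $l$ are adjacent. Then $v_k$ and $v_l$ are adjacent, and the registers and phases agree.

If $k\equiv l\pmod 2$, then $\chi(v_k)=\chi(v_l)$, which is impossible. So $k$ and $l$ have different parities, and the common phase is even. The state in segment $k$ is thus an endpoint, and its register $R_{l\bmod2}$ equals $\chi(v_{k'})$ with $k'=k\pm1$. This register also equals $\chi(v_l)$. Since $v_{k'}$ and $v_l$ are both neighbors of $v_k$, we get $l=k'$. The two states are then consecutive on the path. Hence the path is induced.

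Replace each of the $2r+2$ bits $y$ by the pair $(y,1-y)$. All states now have the same weight, and two states are adjacent in the product exactly when their Hamming distance is $2$. This gives property 1.

Append the five coordinates $(1,1,1,0,0)$ to every state to obtain $c_0,\dots,c_L$. Define $z$ from $c_0$ by replacing them with $(0,0,0,1,1)$. Then $\operatorname{dist}(z,c_k)=5+\operatorname{dist}(c_0,c_k)$, which gives property 2.

Each segment has at least three states, so for large $N$,
$$L\ge s\ge\frac{2^{N_1}}{N}-1\ge\frac{2^N}{2^{13}N^{17}}-1\ge\frac{2^N}{N^{18}}.\qquad∎$$

## Appendix C. Proof of Proposition 1

The corruption changes each transition probability by a factor between $e^{-2\beta\xi}$ and $e^{2\beta\xi}$. A spanning tree has fewer than $A^N$ arcs. As in [4, 5], the tree theorem shows that each stationary ratio changes by a factor of at most
$$e^{4\beta\xi A^N}\le e^{\beta\Delta/2}.$$
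Observed utilities differ by at most $2$, so every self-loop and every single-player move has probability at least $e^{-2\beta}/(NA)$. Lemma 4 applies. ∎

## Appendix D. Proof of Theorem 3

Fix $\beta$, and choose the speeds one at a time, always small enough that (14) is less than $1$. For a $k$-player potential game with corruption of size $\xi$, let $\mu$ be the stationary distribution, let $\pi\propto e^{\beta\Phi}$ be the Gibbs distribution, and put $E=\log(\mu/\pi)$.

Let $h_k$ and $D_k$ be the suprema of $\max|E|$ and of $\max E-\min E$ over all such games. Thus $h_0=D_0=0$. Put $\zeta=2\beta\xi+2$. We claim that, if $r_k$ is small enough,
$$D_k\le D_{k-1}+h_{k-1}+\zeta,\qquad h_k\le\max\{D_{k-1},\ D_{k-1}/2+h_{k-1}\}+\zeta.\tag{15}$$

**Separation of speeds.** Fixing $a_k=j$ gives a game among the first $k-1$ players, with corresponding quantities $\mu_j,\pi_j,E_j$. As $r_k\to0$, every limit point of $\mu$ is stationary for these players. It therefore has the form $\nu(j)\mu_j(x)$, and $\nu$ is determined by balancing the flows across coordinate $k$.

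The set of corrupted games is compact, and the limiting probabilities are positive and continuous on it. Hence $\log\mu$ converges uniformly over games. It suffices to prove (15) for the limit, with $2\beta\xi+\log3$ in place of $\zeta$.

**The recursion.** Let $R=\sum_xe^{\beta\Phi(x,1)}/\sum_xe^{\beta\Phi(x,0)}$, so that
$$\pi_0(x)e^{\beta(\Phi(x,1)-\Phi(x,0))}=R\,\pi_1(x).$$
The average switching probabilities of player $k$ from actions $0$ and $1$ are then $r_k(1+Ry_0)$ and $r_k(1+y_1/R)$. Here $\log y_j$ lies within $2\beta\xi$ of the interval $[\min E_j,\max E_j]$. Balancing the flows gives
$$E(x,1)-E(x',0)=E_1(x)-E_0(x')+\log\frac{1+Ry_0}{R+y_1}.$$
The last fraction lies between $1/y_1$ and $y_0$. This proves the first inequality in (15).

Next, $E(x,0)=E_0(x)+\log Q$, where
$$Q=\frac{R+y_1+R^2+Ry_1}{2R+y_1+R^2y_0}.$$
Using $y_1+R^2y_0\ge2R\sqrt{y_0y_1}$ for the last term of the numerator, we obtain
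$$\min\{1/2,\ 1/y_0\}\le Q\le3\max\{1,\ 1/y_0,\ \sqrt{y_1/y_0}\}.$$
Moreover, $|E_0(x)-\log y_0|\le D_{k-1}+2\beta\xi$, and
$$E_0(x)+\tfrac12\log\frac{y_1}{y_0}=\tfrac12\big(E_0(x)-\log y_0\big)+\tfrac12\big(E_0(x)+\log y_1\big)\le\tfrac12D_{k-1}+h_{k-1}+2\beta\xi .$$
These bounds give the second inequality in (15) on the side $a_k=0$. The other side is symmetric.

**Combination:** Let $\lambda=1+1/\sqrt2<1.71$. Induction on (15) gives
$$D_k\le2\zeta(\lambda^k-1),\qquad h_k\le\sqrt2\,\zeta(\lambda^k-1).$$
Thus $D_N\le\beta\Delta/4+4\lambda^N$. The inefficient profiles have stationary mass at most $2^N\exp(-3\beta\Delta/4+4\lambda^N)$, which is less than $\epsilon$ when $\beta$ is large. The chain is irreducible and aperiodic, so the claim follows. ∎
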